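# Trust-region methods for mixed equalities and inequalities can be as slow as steepest descent at regular solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Trust-region Gauss–Newton methods that linearize the equalities and the violated inequalities need not converge superlinearly, even for linear constraints with linearly independent gradients. We prove this for methods with a Euclidean trust region and a monotone ratio test, whose new radius is at least a fixed fraction of the last step length and is not reduced after a very successful step. Four unknowns suffice for dogleg steps and ten for exact steps. On open sets of problems and starting points the iterates never become feasible. They converge linearly at the steepest descent rate, with a factor that differs from one by an amount of order $\kappa^{-2}$, where $\kappa$ is the condition number of the Jacobian. Adaptive Levenberg–Marquardt and cubic regularization rules of the same kind also fail. For the Gauss–Newton method of Macconi, Morini and Porcelli, with its smooth transformation, its published parameters and no finite bounds, five inequalities suffice to bring the factor arbitrarily close to one.

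*Keywords:* Equalities and inequalities; Trust-region methods; Levenberg–Marquardt method; Semismooth equations; Rate of convergence

## 1. Introduction

We study the local behaviour of trust-region methods for the system
$$
c_i(x)=0,\quad i\in E,\qquad c_i(x)\le 0,\quad i\in I, \tag{1.1}
$$
where $c:\mathbb R^n\to\mathbb R^m$ is continuously differentiable and $E$, $I$ partition $\{1,\dots,m\}$. We call a solution *regular* if the gradients of the constraints that vanish there are linearly independent.

At a regular solution, Newton's method for (1.1) is quadratically convergent when $c'$ is Lipschitz continuous [15], but each step solves a system of linear inequalities. A cheaper approach is to minimize
$$
\phi(x)=\tfrac12\|\Phi(x)\|^2,\qquad \Phi_i=c_i\ \ (i\in E),\qquad \Phi_i=\max\{c_i,0\}\ \ (i\in I), \tag{1.2}
$$
with a Gauss–Newton model that omits the satisfied inequalities. Han [10] combined this model with an exact line search and proved finite termination for linear inequalities; see also [3]. The single-model method of Dennis, El-Alem and Williamson [7] and the filter method of Gould and Toint [9] combine it with a trust region.

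Macconi, Morini and Porcelli [12] pointed out that these trust-region methods lack a local convergence theory. They replaced $\max\{c_i,0\}$ by the smooth function $\frac12\max\{c_i,0\}^2$, restored the radius to at least $\Delta_{\min}>0$ after every accepted step, and proved quadratic convergence under an error bound. For this transformation the error bound fails at any regular solution with an active inequality, since a violation of size $t$ gives a residual of size $t^2/2$. This leaves a basic question: how fast is a trust-region Gauss–Newton method at a regular solution where inequalities are active?

For a nonsingular system of equations the trust region eventually becomes inactive and Newton's rate is recovered [14, Chapter 11]. We show that with inequalities it can stay active forever. The methods considered use a monotone ratio test and the Euclidean norm. Their new radius is at least a fixed fraction of the last step size and is not reduced after a very successful step. Our results are as follows.

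* For every choice of the parameters and every large $\kappa$, there is an open set of problems, including linear ones, with a regular solution whose Jacobian has condition number close to $\kappa$. From an open set of starting points, reducing the residual by a small factor $\varepsilon$ takes on the order of $\kappa^2\log(1/\varepsilon)$ accepted steps (Theorem 4.1). This holds with $n=4$ for dogleg steps and with $n=10$ for exact steps, however much the radius is enlarged. It holds with $n=4$ for exact steps if the radius grows by bounded factors. The bound matches what the Cauchy decrease alone guarantees (Proposition 3.1).
* With exact steps and bounded growth, convergence can be only linear even when $\phi$ is strongly convex and the full Gauss–Newton step would solve the problem from every point (Theorem 4.2).
* For the TREI-GN method of [12], with the smooth transformation, the published parameters and no finite bounds, the linear factor at a regular solution in $\mathbb R^5$ can be arbitrarily close to one (Theorem 5.1).

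In contrast, the model for (1.2) with an exact line search is multi-step superlinearly convergent near every regular solution (Proposition 2.1).

The closest earlier result known to us is Yuan's example [16] of linear convergence of a trust-region method for a minimax problem. Its objective is not differentiable, and the failure is a Maratos effect caused by curvature. Here $\phi$ is continuously differentiable and the constraints may be linear. Positive results for globalized semismooth Newton methods typically add a safeguard such as the radius reset [11], or a hypothesis of Dennis–Moré type [1]. The lower bounds in [5,17] concern the global phase on nonlinear problems. Undamped active-set iterations are known to cycle in three variables [2,6], and those examples suggested the cycle used below for exact steps. Our cycles must in addition survive a descent test and all admissible variations of the radius.

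Section 2 introduces the steps and Section 3 the class of methods. Section 4 proves the main results, and Section 5 treats the smooth transformation. Section 6 discusses limitations and open questions.

**Notations.** Norms are Euclidean unless indicated, and $\kappa(A)=\|A\|\|A^+\|$, where $A^+$ is the pseudoinverse. The rows of $B$ with indices in $V$ form $B_V$, and $P_V$ is the orthogonal projector onto the null space of $B_V$. The identity matrix is $\mathrm{Id}$, its columns are $e_i$, and $\mathbf 1$ is the vector of ones. Positive parts $v_+$ and powers of vectors are taken componentwise.

## 2. Preliminaries

At a point $x$ let $W=E\cup\{i\in I:c_i(x)>0\}$, $J=c'(x)_W$ and $g=J^Tc_W(x)=\nabla\phi(x)$. No constraint will vanish at an iterate of our examples, so the treatment of ties is immaterial. The model and the ratio of actual to predicted reduction are
$$
m(p)=\tfrac12\|c_W(x)+Jp\|^2,\qquad \rho=\frac{\phi(x)-\phi(x+p)}{m(0)-m(p)} .
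$$
For $g\ne0$ and $\mu>0$ define
$$
p^N=-J^+c_W(x),\qquad p^C=-\frac{\|g\|^2}{\|Jg\|^2}\,g,\qquad p^\mu=-(J^TJ+\mu\,\mathrm{Id})^{-1}g ,
$$
and put $p^0=p^N$. The *exact path* $\{p^\mu:\mu\ge0\}$ consists of the minimum-norm solutions of the trust-region subproblems. The *dogleg path* is the polygonal line through $0$, $p^C$, $p^N$. Along either path the norm increases towards $p^N$, and
$$
m(0)-m(p)\ge\tfrac12\|g\|\min\{\|p\|,\|g\|/\|J\|^2\}. \tag{2.1}
$$
These facts are in [14, Chapter 4], applied on the range of $J^T$, where $m$ is strictly convex.

For comparison we first examine Han's iteration on nonlinear constraints.

**Proposition 2.1.** *Let $x^*$ be a regular solution. Let $x_{j+1}=x_j+t_jp_j^N$, where $t_j$ minimizes $\phi(x_j+tp_j^N)$ over $[0,1]$. Then $\|\Phi(x_{|I|+1})\|=o(\|\Phi(x_0)\|)$ as $x_0\to x^*$.*

**Proof.** Take a sequence of infeasible points $x_0\to x^*$ and put $r=\|\Phi(x_0)\|$. By regularity and monotonicity the steps are $O(r)$. Pass to a subsequence along which, for each $j\le|I|+1$, the set $W_j$ is constant and
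$$
c(x_j)/r\to y^j\in[-\infty,1]^m,\qquad c'(x_j)p_j^N/r\to v^j,\qquad t_j\to\bar t_j .
$$
Then $v_i^j=-y_i^j$ for $i\in W_j$, $y_i^j\ge0$ for $i\in W_j\cap I$, and $y_i^j\le0$ for $i\notin W_j$. With $r_j=\lim\|\Phi(x_j)\|/r$, the number $\bar t_j$ minimizes
$$
(1-t)^2r_j^2+\sum_{i\notin W_j}(y_i^j+tv_i^j)_+^2
$$
over $[0,1]$, and the minimum is $r_{j+1}^2$.

Suppose that $r_{j+1}>0$. Every positive term of the sum has positive derivative, so $\bar t_j<1$. Some term of the sum is positive at $\bar t_j$, since otherwise the function would be decreasing there. Hence $y^{j+1}$ has more positive components in $I$ than $y^j$. This cannot happen $|I|+1$ times, so $r_{|I|+1}=0$. $\square$

Since the steps are $O(\|\Phi(x_j)\|)$, this iteration converges from all points near $x^*$ to a nearby solution. That solution is again regular, so the residuals decrease $(|I|+1)$-step superlinearly.

## 3. The methods and their algorithmic options

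To treat several methods together, we measure a step by one of three *sizes*:
$$
\text{(TR)}\ \ \chi=\|p\|,\qquad \text{(LM)}\ \ \chi=\|\Phi(x)\|^\tau/\mu,\qquad \text{(CR)}\ \ \chi=\|p\|/\mu .
$$
Here $\tau\in[0,2]$ is fixed. Option (TR) may be used with either path. The other two refer to the exact path, and $\chi=\infty$ for $\mu=0$. In every case $\chi$ increases along the path.

> **Algorithm 3.1, $k$th iteration.**
>
> Input: an infeasible $x_k$, $\Delta_k>0$, and constants $0<\eta_1\le\eta_2<1$, $0<2\nu_1\le\nu_2<1$.
>
> 1. Choose $p_k$ on the path such that $\chi_k\le2\Delta_k$, and $\chi_k\ge\Delta_k/2$ unless $p_k=p_k^N$.
> 2. Reject the step if $\rho_k<\eta_1$ and accept it if $\rho_k\ge\eta_2$; otherwise do either. Set $x_{k+1}=x_k+p_k$ if it is accepted and $x_{k+1}=x_k$ if not.
> 3. Choose $\Delta_{k+1}\ge\nu_1\chi_k$ such that
>    * $\Delta_{k+1}\ge\Delta_k$ if $\rho_k\ge\eta_2$ and $p_k\ne p_k^N$;
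>    * $\Delta_{k+1}\le\nu_2\Delta_k$ if the step is rejected.

A *run* is any sequence obeying these rules. The choices may depend on the whole history and on the problem. A run has *bounded growth* if $\Delta_{k+1}\le\Gamma\Delta_k$ for a fixed $\Gamma\ge1$.

Option (TR) includes the usual radius updates and the update of [12] with its reset to $\Delta_{\min}$. The factors of two in Step 1 allow the equation for $\mu$ to be solved approximately, as in [13]. Option (LM) gives adaptive Levenberg–Marquardt methods, with Marquardt-type damping for $\tau=0$ and the rule of [8] for $\tau=1$. Option (CR) gives adaptive cubic regularization [4] of $m$.

Some variants subtract the regularization term, which is at most $\frac12\mu\|p\|^2$, from the predicted reduction. Since $m(0)-m(p^\mu)\ge\mu\|p^\mu\|^2$, this multiplies $\rho$ by a number in $[1,2]$. Such variants are covered after halving $\eta_1$.

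The standard Cauchy argument gives the following guarantee.

**Proposition 3.1.** *Let $c(x)=Ax-b$, where $A$ has full row rank. In a run with option (TR) and $\Delta_0\ge\|\Phi(x_0)\|/\|A\|$, every accepted step satisfies*
$$
\phi(x_{k+1})\le\Big(1-\frac{\eta_1\nu_1(1-\eta_2)}{2\kappa(A)^2}\Big)\phi(x_k).
$$

**Proof.** Put $L=\|A\|^2$ and $r_k=(1-\eta_2)\|\Phi(x_k)\|/(L\|A^+\|)$. The sequence $r_k$ is nonincreasing. Since $\|g_k\|\ge\|\Phi(x_k)\|/\|A^+\|$, we have $r_k\le(1-\eta_2)\|g_k\|/L<\|p_k^N\|$.

Also $\phi(x+p)-m(p)\le\frac12L\|p\|^2$. Thus, by (2.1), $\|p_k\|\le r_k$ implies $\rho_k\ge\eta_2$ and $\Delta_{k+1}\ge\Delta_k$. Otherwise $\Delta_{k+1}\ge\nu_1r_k$. By induction $\Delta_k\ge\nu_1r_k$, and so $\|p_k\|\ge\nu_1r_k/2$. The claim follows from (2.1) and $\rho_k\ge\eta_1$. $\square$

## 4. Convergence results

We consider three cases.

* **Case I:** dogleg path, option (TR), $n=4$.
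* **Case II:** exact path, any of the three options, $n=10$.
* **Case III:** exact path, any of the three options, bounded growth, $n=4$.

Define the following constants, reading $\Gamma$ as $1$ in Cases I and II:
$$
s_1=\frac{1-\eta_2}{20},\qquad s_0=\frac{\nu_1s_1}{8},\qquad s_2=\max\Big\{\frac4{\eta_1},128\Gamma^3\Big\},\qquad \beta=\frac{s_0}{20s_2}. \tag{4.1}
$$

In the examples, one constraint with a small gradient carries almost all of $\phi$. The other constraints enter and leave the model periodically. Long steps run into a constraint that is absent from the model, and are rejected. Very short steps might break the cycle, but they are never tried, because steps of intermediate length are very successful.

### 4.1. A family of linear systems

Let $B$ be a nonsingular matrix of order $n-1$ and let $d\in\mathbb R^{n-1}$. Both will depend only on $\beta$. For small $\gamma>0$ and $0<\delta\le\gamma^2$, set
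$$
A=\begin{pmatrix}\sigma&-\sigma\gamma d^T\\0&B\end{pmatrix},\qquad \sigma=\gamma\sqrt\delta,\qquad c(x)=Ax. \tag{4.2}
$$
The first constraint may be an equality or an inequality. All others are inequalities. Write $x=(u,y)\in\mathbb R\times\mathbb R^{n-1}$ and introduce, where $w>0$, the coordinates
$$
w=w(x)=u-\gamma d^Ty,\qquad z=z(x)=\frac{y}{\gamma\delta w}.
$$
Thus $c(x)=(\sigma w,\ \gamma\delta w\,Bz)$. Let $V=\{i:(Bz)_i>0\}$. We describe a step $p=(p_u,p_y)$ by the quantities $\ell$ and $\hat z$ defined by
$$
w(x+p)=(1-\delta\ell)w,\qquad y+p_y=\gamma\delta w\,\hat z .
$$
Then $z(x+p)=\hat z/(1-\delta\ell)$.

For $s\in[s_0,\infty]$ put $h=(1/s+\delta)^{-1}$. Let $p(s)$ be the point $p^\mu$ with $\mu=\gamma^2/s$ on the exact path, and the point $(1-\delta h)p^C+\delta h\,p^N$ on the dogleg path. In both cases $p(s)$ traces the final part of the path and $p(\infty)=p^N$.

Constants in $O(\cdot)$ depend only on the parameters of the algorithm, and never on $\gamma,\delta,s$ or $x$. Note that $s_0/2\le h\le1/\delta$, and that $h=s+O(\gamma^2)$ if $s\le s_2$.

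**Lemma 4.1.** *Let $z=O(1)$ and $V\ne\emptyset$. For the dogleg path assume also that $\|B_Vz\|\ge s_0/2$. If $\gamma$ is small, then for $p=p(s)$, $s\in[s_0,\infty]$,*
$$
\hat z=T(z)+hP_Vd+O(\gamma^2h),\qquad \ell=h(1+O(\gamma^2)),\qquad \|p\|=\delta wh(1+O(\gamma^2)), \tag{4.3}
$$
$$
1-\rho=\frac{\|(B\hat z)_+\|^2-\|B_V\hat z\|^2}{2\ell-\delta\ell^2+\|B_Vz\|^2-\|B_V\hat z\|^2}. \tag{4.4}
$$
*Here $T(z)=P_Vz$ for the exact path, while for the dogleg path*
$$
T(z)=z-\alpha B_V^TB_Vz,\qquad \alpha=\|B_V^TB_Vz\|^2/\|B_VB_V^TB_Vz\|^2 .
$$
*Moreover, on the exact path with $s\le s_2$,*
$$
B_V\hat z=\frac{\gamma^2}{s}\big(\lambda+O(\gamma^2)\big),\qquad\text{where}\quad B_V^T\lambda=(\mathrm{Id}-P_V)(z+sd). \tag{4.5}
$$

**Proof.** Consider the exact path with $s<\infty$ and write $p_u=-\delta w\tilde h$. By the definition of $w$ we have $\ell=\tilde h+\gamma^2d^T(\hat z-z)$. The equation $\mu p+J^TJ(x+p)=0$ becomes
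$$
\tilde h=s(1-\delta\ell),\qquad \hat z+s\gamma^{-2}B_V^TB_V\hat z=z+\tilde hd. \tag{4.6}
$$
Hence $\hat z=R(z+\tilde hd)$, where $R=(\mathrm{Id}+s\gamma^{-2}B_V^TB_V)^{-1}=P_V+O(\gamma^2)$. Eliminating $\ell$ gives
$$
\tilde h=\frac{1+\delta\gamma^2d^T(\mathrm{Id}-R)z}{1/h+\delta\gamma^2d^TRd}=h(1+O(\gamma^2)).
$$
Together with $p_y=\gamma\delta w(\hat z-z)$ this proves (4.3). The second equation in (4.6) gives (4.5), because $B_V^T$ is injective. The first gives $\delta\ell\le1$. The case $s=\infty$ follows by taking the limit.

For the dogleg path, note that $g=\gamma\delta w\,(\gamma,\ B_V^TB_Vz-\gamma^2d)$. Therefore $p^C=-(\alpha+O(\gamma^2))g$, and at $p^C$
$$
p_u=O(\gamma^2\delta w),\qquad \hat z=T(z)+O(\gamma^2),\qquad \ell=O(\gamma^2).
$$
By the first part of the proof, at $p^N$
$$
p_u=-w(1+O(\gamma^2)),\qquad \hat z=\delta^{-1}(P_Vd+O(\gamma^2)),\qquad \ell=1/\delta .
$$
These quantities are affine in $p$. Combining them with weights $1-\delta h$ and $\delta h$ yields (4.3), and again $\delta\ell\le1$.

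Finally, put $U=\frac12(\gamma\delta w)^2$. Then
$$
m(0)=U\big(\delta^{-1}+\|B_Vz\|^2\big),\qquad m(p)=U\big(\delta^{-1}(1-\delta\ell)^2+\|B_V\hat z\|^2\big).
$$
Since $w(x+p)\ge0$, the value $\phi(x+p)$ is given by the last expression with $(B\hat z)_+$ in place of $B_V\hat z$. This proves (4.4). $\square$

The denominator in (4.4) is positive by (2.1). For $s\le s_2$, the lemma and the identity $\|\Phi(x)\|^2=\sigma^2w^2(1+\delta\|B_Vz\|^2)$ show that $\chi=s^qD(x)(1+O(\gamma^2))$, where
$$
(q,D)=(1,\ \delta w)\ \text{ for (TR)},\qquad (1,\ (\sigma w)^\tau/\gamma^2)\ \text{ for (LM)},\qquad (2,\ \delta w/\gamma^2)\ \text{ for (CR)} .
$$

### 4.2. Cycles that tolerate changes of the radius

We construct compact sets $K_1,K_2,K_3$ with nonempty interiors, on which no component of $Bz$ vanishes. Put $K_4=K_1$. Whenever $w(x)>0$ and $z(x)\in K_i$, the following properties will hold.

* **(P1)** The numbers $\|x\|/w$ and $\|\Phi(x)\|/(\sigma w)$ lie in $(\frac12,2)$. So do $\ell/s$ and $\chi/(s^qD(x))$ for $s\in[s_0,s_2]$.
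* **(P2)** $z(x+p(s))\in\operatorname{int}K_{i+1}$ for $s\in[s_0,s_2]$.
* **(P3)** $\rho>\eta_2$ for $s\in[s_0,s_1]$.
* **(P4)** In Cases I and II, $\rho<\eta_1$ for $s\in[s_2,\infty]$. In Case III, $\rho<\eta_1$ if $i=1$ and $s\in[1,\infty]$.

The sets will satisfy the hypotheses of Lemma 4.1, so (P1) holds for small $\gamma$. It remains to verify the other three properties.

**Lemma 4.2.** *In Case I let $G=(1-\beta)\mathrm{Id}+\beta\mathbf 1\mathbf 1^T$, $B=G^{1/2}$ and $d=\frac{1+\beta}{1-\beta}B^{-1}\mathbf 1$. For all small $\gamma$ there are sets $K_i$ such that (P1)–(P4) hold for every $\delta\in(0,\gamma^2]$.*

**Proof.** Let $K_1$, $K_2$, $K_3$ consist of the $z$ for which $Bz$ equals $(b,a,-e)$, $(-e,b,a)$, $(a,-e,b)$ respectively, with
$$
s_0/2\le a\le(1+\beta)s_2,\qquad \gamma\le b,e\le2\beta s_2 .
$$
By (4.1), $b\le a/5$. By symmetry it suffices to treat $K_1$, where $V=\{1,2\}$. There
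$$
BP_Vd=\frac{1+\beta}{1-\beta}\Big(1-\frac{2\beta}{1+\beta}\Big)e_3=e_3 .
$$
Write $B(T(z)+hP_Vd)=(-e',b',a')$. The pair $(-e',b')$ is the component of $(b,a)$ orthogonal to $(b+\beta a,\ a+\beta b)$. Hence
$$
(e',b')=\frac{\beta(a^2-b^2)}{(a+\beta b)^2+(b+\beta a)^2}\,(a+\beta b,\ b+\beta a),\qquad a'=h-e-\alpha\beta(a+b).
$$
Thus $e'$ and $b'$ are bounded below by a positive constant independent of $\gamma$, and $\|(e',b')\|\le\beta a\le\beta(1+\beta)s_2$. Since $0<\alpha\le1/(1-\beta)\le2$, we also have
$$
h-6\beta s_2\le a'\le h,\qquad 6\beta s_2=0.3\,s_0 .
$$
With (4.3), this gives (P2) for small $\gamma$.

The numerator in (4.4) is $a'^2-e'^2+O(\gamma^2h^2)$. If $s\le s_1$, the denominator is at least $2s-O(\gamma^2)$. Hence $1-\rho\le s_1/2+O(\gamma^2)$, which gives (P3).

If $s\ge s_2$, then $s_2\le h(1+O(\gamma^2))$. The numerator is at least $h^2(1-12\beta-O(\gamma^2))$. The denominator is at most
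$$
2\ell+a^2+b^2\le h^2\big(1+3\beta+2/s_2+O(\gamma^2)\big).
$$
Therefore $\rho\le15\beta+2/s_2+O(\gamma^2)$. As $15\beta+2/s_2<3/s_2<\eta_1$, property (P4) follows. $\square$

For the exact path we use the block
$$
B_0=\begin{pmatrix}\beta&\beta&-\beta\\0&0&1\\\beta&0&-6\beta\end{pmatrix},\qquad d_0=\begin{pmatrix}1\\3\\7\end{pmatrix}.
$$

**Lemma 4.3.** *In Case III let $B=B_0$ and $d=d_0$. In Case II let $B=\operatorname{diag}(B_0,B_0,B_0)$ and $d=(d_0,d_0,d_0)$. For all small $\gamma$ there are sets $K_i$ such that (P1)–(P4) hold for every $\delta\in(0,\gamma^2]$.*

**Proof.** We first consider one block. Let $V_1=\{1\}$, $V_2=\{2\}$, $V_3=\{1,2,3\}$ and
$$
Z_1=\{0\},\qquad Z_2=\{a(2,4,6)\},\qquad Z_3=\{(2a+b,\ 4a+3b,\ 0)\},
$$
where $a,b$ range over $[s_0,s_2]$. Indices of these sets are taken cyclically.

For $\bar z\in Z_i$ write $\bar z+sd_0=z'+(B_0)_{V_i}^T\lambda$, with $z'$ in the null space of $(B_0)_{V_i}$. The table lists $z'$ and, for each row $l$, the multiplier $\lambda_l$ if $l\in V_i$ and the value $(B_0z')_l$ otherwise.

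| $i$ | $z'$ | $l=1$ | $l=2$ | $l=3$ |
|---|---|---|---|---|
| 1 | $s(2,4,6)$ | $-s/\beta$ | $6s$ | $-34\beta s$ |
| 2 | $(2a+s,\ 4a+3s,\ 0)$ | $\beta(6a+4s)$ | $6a+7s$ | $\beta(2a+s)$ |
| 3 | $0$ | $(4a+3b+3s)/\beta$ | $-(8a+9b+2s)$ | $-2(a+b+s)/\beta$ |

For $s\in[s_0,s_2]$ we have $z'\in Z_{i+1}$. The last three entries of line $i$ are bounded away from zero, and they are positive exactly for $l\in V_{i+1}$.

Let $Q_i$ be the set of $z$ such that
$$
\operatorname{dist}(z,Z_i)\le i\gamma,\qquad (B_0z)_l\ge\gamma^3\ \ (l\in V_i),\qquad (B_0z)_l\le-\gamma^3\ \ (l\notin V_i).
$$
Points of $Z_i$ satisfy these sign conditions with $0$ in place of $\gamma^3$. Moving them by $O(\gamma^3)$ shows that $Q_i$ has nonempty interior. Put $K_i=Q_i$ in Case III and $K_i=Q_i\times Q_{i+1}\times Q_{i+2}$ in Case II.

Let a block of $z$ lie in $Q_i$ and let $s\in[s_0,s_2]$. Projections are nonexpansive, so by (4.3) the new block is within $i\gamma+O(\gamma^2)$ of $Z_{i+1}$ for $i=1,2$. For $i=3$ the projector is zero and the new block is $O(\gamma^2)$. By (4.3), (4.5) and the table, the new constraint values have the signs required in $Q_{i+1}$. Their magnitudes are at least a positive constant times $\gamma^2$. This proves (P2).

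Next, $B_V\hat z=O(\gamma^2h)$ for all $s\ge s_0$. The function $\|(B_0\bar z)_+\|^2$ vanishes on $Z_1$ and equals $36a^2$ on $Z_2$. On $Z_3$ it is at most $57\beta^2(a^2+b^2)\le\beta(a^2+b^2)$.

Let $a$ be the parameter of the point of $Z_2$ nearest to the block in $Q_2$, with $a=0$ if there is no such block. For $s\le s_1$, formula (4.4) gives
$$
1-\rho\le\frac{36s^2+\beta(a^2+s^2)}{2s+36a^2}+O(\gamma)\le\max\{19s_1,\beta\}+O(\gamma).
$$
This proves (P3).

If some block lies in $Q_1$, the numerator in (4.4) is at least $h^2(36-O(\gamma))$. In Case II there always is such a block. For $s\ge s_2$ the denominator is at most $h^2(36+2\beta+2/s_2+O(\gamma))$, and hence
$$
\rho\le(\beta+1/s_2)/18+O(\gamma)<\eta_1 .
$$
In Case III with $i=1$ and $s\ge1$, the denominator is at most $h^2(2+O(\gamma))$, so $\rho<0$. This proves (P4). $\square$

### 4.3. The main results

Fix $\gamma$ so that the preceding lemmas apply and $8\gamma^2s_2\le1$. We now allow perturbations of the constraints. The functions $w$, $z$, $D$ and the sets $K_i$ are kept unchanged, while $\Phi$, the paths and $\rho$ refer to the perturbed system.

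**Lemma 4.4.** *Each matrix $A$ constructed above has a neighbourhood $\mathcal U$ of nonsingular matrices with the following property. If $c$ is continuously differentiable, $c(0)=0$ and $c'(0)\in\mathcal U$, then there is $\bar w>0$ such that (P1)–(P4) hold for $c$ whenever $0<w(x)<\bar w$ and $z(x)\in K_i$.*

**Proof.** The points $x/w(x)$ in question form a compact set $X_1$. Put $c^w(v)=c(wv)/w$. The step $p(s)$ for $c$ at $x$ is $w$ times the step for $c^w$ at $x/w$. All quantities in (P1)–(P4) are invariant under this scaling.

On any fixed ball, $c^w$ is arbitrarily close in the $C^1$ norm to $v\mapsto Av$ once $\mathcal U$ and $\bar w$ are small. No component of $Av$ vanishes on $X_1$, so the index sets $W$ are unchanged and $J$ keeps full row rank.

The steps $p^C$ and $p^\mu=-J^T(JJ^T+\mu\,\mathrm{Id})^{-1}c_W$ are then continuous in $(c_W,J,\mu)$, including at $\mu=0$. The predicted reductions are positive. Thus (P1)–(P4) are open conditions on continuous quantities, with $s$ ranging over compact subsets of $[s_0,\infty]$. By compactness they persist. $\square$

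**Theorem 4.1.** *Fix one of Cases I–III, the parameters of Algorithm 3.1 and a number $\bar\Delta>0$. There is $C\ge2$ such that for every $\kappa\ge C$ there are an $n\times n$ matrix of condition number $\kappa$ and a neighbourhood $\mathcal U$ of it, consisting of nonsingular matrices, with the following property.*

*Let $c:\mathbb R^n\to\mathbb R^n$ be continuously differentiable, with $c(x^*)=0$ and $c'(x^*)\in\mathcal U$. Let $E=\emptyset$ or $E=\{1\}$. Then there is an open set $X$, with $x^*$ in its closure, such that every run with $x_0\in X$ and $\Delta_0\ge\bar\Delta$ accepts infinitely many steps. If $j$ of the first $k$ steps are accepted, then*
$$
\frac14\Big(1-\frac C{\kappa^2}\Big)^j\le\frac{\|\Phi(x_k)\|}{\|\Phi(x_0)\|}\le4\Big(1-\frac1{C\kappa^2}\Big)^j . \tag{4.7}
$$
*The same bounds hold for $\|x_k-x^*\|/\|x_0-x^*\|$. In particular, no iterate is feasible, and the iterates converge to the regular solution $x^*$ linearly but not R-superlinearly.*

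**Proof.** Assume $x^*=0$ and take $A$, $\mathcal U$, $\bar w$ from Lemma 4.4. Both $\|A\|$ and $\sigma\|A^{-1}\|$ lie between positive constants independent of $\delta$. Since $\gamma$ is fixed, so does $\delta\kappa(A)^2$. By continuity, $\kappa(A)$ takes every sufficiently large value. Put
$$
X=\{x:0<w(x)<\bar w,\ z(x)\in\operatorname{int}K_1\}.
$$

We prove by induction that $0<w(x_k)<\bar w$, that $z(x_k)$ lies in one of the sets $K_i$, and that
$$
\Delta_k\ge4s_0^qD(x_k). \tag{4.8}
$$
The index $i$ starts at $1$ and advances cyclically with each accepted step.

For $k=0$, (4.8) holds after reducing $\bar w$, except for option (LM) with $\tau=0$, where $D$ is constant. In that case multiply $A$ and $\mathcal U$ by a large scalar $M$. This preserves the condition number, and a run for $Mc$ is a run for $c$ with $\Delta_k$ replaced by $M^2\Delta_k$. So (4.8) may be assumed for $k=0$ in this case too.

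*The step is never too short.* By (4.8) and Step 1, either $p_k=p_k^N$ or $\chi_k\ge2s_0^qD(x_k)$. Since $\chi$ increases along the path, (P1) shows that $p_k=p(s)$ for some $s>s_0$.

If $s\le s_1$, then (P3) gives $\Delta_{k+1}\ge\Delta_k$. If $s>s_1$, then
$$
\Delta_{k+1}\ge\nu_1\chi_k\ge\tfrac12\nu_1s_1^qD(x_k)\ge4s_0^qD(x_k).
$$
In both cases (4.8) holds for $k+1$, provided that $w$ does not increase.

*An accepted step is never too long.* We claim that every accepted step has $s<s_2$. For such a step, (P1) and (P2) give $z(x_{k+1})\in K_{i+1}$ and
$$
1-2\delta s_2<\frac{w(x_{k+1})}{w(x_k)}<1-\frac{\delta s_0}2 . \tag{4.9}
$$
In particular $D(x_k)/2\le D(x_{k+1})\le D(x_k)$. In Cases I and II the claim is (P4).

In Case III, a step accepted from $K_1$ has $s<1$ by (P4). Hence $\Delta_k\le2\chi_k<4D(x_k)$ at that step. Each accepted step multiplies $\Delta/D$ by at most $2\Gamma$, and rejected steps decrease it. Consequently
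$$
\Delta/D\le8\Gamma\ \text{ on }K_2,\qquad \Delta/D\le16\Gamma^2\ \text{ on }K_3,\qquad \Delta/D\le32\Gamma^3\ \text{ on returning to }K_1. \tag{4.10}
$$
Each of these bounds implies $\chi\le64\Gamma^3D\le\frac12s_2^qD$, and so $s<s_2$ by (P1). Thus (4.9) applies to the next accepted step, which in turn justifies the next bound in (4.10). This proves the claim and completes the induction.

Rejections reduce $\Delta_k$ geometrically and leave $x_k$ unchanged. By (4.8), only finitely many can occur in a row. Finally, (4.7) and the bounds on $\|x_k\|$ follow from (4.9), (P1) and the bounds on $\delta\kappa^2$. $\square$

Hence the dependence on $\kappa$ in Proposition 3.1 is sharp in fixed dimension, however close to the solution the run starts. In Cases I and II a reset of the radius does not help, because the full step is rejected at every iterate.

The next result shows that the bounded growth rule can fail even when the full step is ideal.

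**Theorem 4.2.** *In Case III let $A$ be any of the matrices (4.2) given by Lemma 4.3, with $\gamma$ fixed as above. For sufficiently small $\varepsilon>0$ consider the system $Ax\le0$, $\varepsilon x=0$. Then $\phi$ is strongly convex, every matrix $J$ has full column rank, and $x+p^N$ is the solution for every $x$. Nevertheless, on a nonempty open set of pairs $(x_0,\Delta_0)$, every run with bounded growth accepts infinitely many steps and satisfies (4.7) with $\kappa=\kappa(A)$.*

**Proof.** The first three assertions follow from the added equalities and from homogeneity. The equalities add $\frac12\varepsilon^2\|x\|^2$ to $\phi(x)$ and $\frac12\varepsilon^2\|x+p\|^2$ to $m(p)$.

For $s\le s_2$ the parameter $\mu$ is bounded away from zero. The compactness argument of Lemma 4.4 therefore shows that, for small $\varepsilon$, (P1)–(P3) hold and (P4) holds for $s\in[1,s_2]$. By homogeneity no bound on $w$ is needed.

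Take $w(x_0)>0$, $z(x_0)\in\operatorname{int}K_1$ and $4s_0^q<\Delta_0/D(x_0)<32\Gamma^3$. Then (4.10) holds from the start, so no step with $s\ge s_2$ is ever tried. The proof of Theorem 4.1 applies unchanged. $\square$

With option (TR), a radius larger than $2\|x_k\|$ would solve this system in one step. The reset to $\Delta_{\min}$ used in [11,12] eventually supplies such a radius, whereas the bounded growth rule never does.

## 5. The smooth transformation

We turn to the TREI-GN method of [12] for inequalities with no finite bounds. It minimizes $\theta=\frac12\|\Theta\|^2$, where $\Theta_i=\frac12(c_i)_+^2$. In this section $m$, $g$, $p^C$, $p^N$ and $\rho$ refer to $\Theta$.

Without bounds the projection and the scaling in [12] are trivial, and the dogleg step passes the Cauchy decrease test. An iteration starts with some $\Delta\ge\Delta_{\min}$. It tries $p^N$ if $\|p^N\|\le\Delta$, and otherwise the dogleg point of norm $\Delta$. The step is accepted if $\rho\ge\eta$. If not, $\Delta$ is replaced by $\min\{\Delta/4,\|p\|/2\}$ and the trial is repeated. The value used in [12] is $\eta=1/4$.

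The model now aims to halve each violation, so a constraint needs several steps to leave it. We use a cycle of length four. Let $\xi\in(0.44,0.45)$ be a root of $19\xi^3-27\xi^2+15\xi-3$, which changes sign on that interval. Put
$$
\bar\zeta=(1,\ 1-\xi,\ 1-2\xi,\ 1-3\xi),\qquad \Pi\zeta=(\zeta_4,\zeta_1,\zeta_2,\zeta_3),\qquad S_j(\zeta)=\sum_i(\zeta_i)_+^j .
$$
From now on $\beta$ is a new small parameter and $G=\mathbf 1\mathbf 1^T+\beta\,\mathrm{Id}$. For $\zeta$ near $\bar\zeta$ define
$$
F_\beta(\zeta)=\Pi\big(\zeta-\alpha G\zeta_+^3+4\xi e_4\big),\qquad \alpha=\frac{(\zeta_+^3)^TG\zeta_+^3}{2\sum_{i\le3}\zeta_i^2(G\zeta_+^3)_i^2}.
$$

**Lemma 5.1.** *For small $\beta>0$ the map $F_\beta$ has a fixed point at which its Jacobian has spectral radius less than one. This point tends to $\bar\zeta$ as $\beta\to0$.*

**Proof.** The map is smooth in $(\zeta,\beta)$ near $(\bar\zeta,0)$. For $\beta=0$ we have $\alpha=1/(2S_2)$. The cubic equation says that $S_3=2\xi S_2$ at $\bar\zeta$, and hence $F_0(\bar\zeta)=\bar\zeta$. In general
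$$
F_\beta'=\Pi(\mathrm{Id}-\mathbf 1v^T-\beta\Psi),\qquad v=\nabla(\alpha S_3),\qquad \Psi=(\alpha\zeta_+^3)' .
$$
At $(\bar\zeta,0)$,
$$
v_i=\frac{(\zeta_i)_+(3\zeta_i-4\xi)}{2S_2},\qquad \Psi=\frac{3\operatorname{diag}(\zeta_+^2)}{2S_2}-\frac{\zeta_+^3\,\zeta_+^T}{S_2^2}.
$$
The bounds on $\xi$ give $S_1<1.68$, $S_2>1.31$ and $\|v\|_1<0.6$.

Put $\pi=\frac32-S_1S_3/S_2^2$. Since $S_3\le S_2$ and $S_1<\frac32S_2$, we have $\pi>0$. The Cauchy–Schwarz inequality gives $\pi\le\frac12$. Moreover $v^T\mathbf 1=\pi$, and $\Psi\mathbf 1$ has nonnegative entries with sum $\pi$.

The eigenvalues of $F_0'(\bar\zeta)=\Pi-\mathbf 1v^T$ are $1-\pi$, $-1$ and $\pm\mathrm i$. None equals one, so the implicit function theorem provides the fixed point. It remains to show that the last three eigenvalues move into the unit disc.

Let $\omega\in\{-1,\pm\mathrm i\}$, and let $\Pi f=\omega f$, where the entries of $f$ have modulus one. Then $f^*\mathbf 1=0$. The corresponding eigenvector of $F_0'(\bar\zeta)$ is
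$$
r=f+t\mathbf 1,\qquad t=\frac{v^Tf}{1-\pi-\omega},\qquad |t|<0.6 .
$$
The eigenvalue is simple, so the perturbed eigenvector can be chosen to tend to $r$. Multiplying the perturbed eigenvalue equation by $f^*$ shows that the perturbed eigenvalue is
$$
\omega\big(1-\tfrac14\beta f^*\Psi r+o(\beta)\big).
$$
Now $\operatorname{Re}f^*\Psi f\ge\frac32-S_1S_3/S_2^2=\pi$ and $|f^*\Psi\mathbf 1|\le\pi$. Hence $\operatorname{Re}f^*\Psi r\ge0.4\pi>0$, as required. $\square$

**Theorem 5.1.** *Let $0<\eta\le3/4$, $\Delta_{\min}>0$ and $\varepsilon\in(0,1)$. There is a nonempty open set $\mathcal U$ of nonsingular $5\times5$ matrices with the following property. If $c:\mathbb R^5\to\mathbb R^5$ is continuously differentiable, $c(x^*)=0$ and $c'(x^*)\in\mathcal U$, then there is an open set of starting points, with $x^*$ in its closure, from which the above iteration for $c(x)\le0$ never becomes feasible, converges to $x^*$, and satisfies*
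$$
\|x_k-x^*\|\ge\tfrac14(1-\varepsilon)^k\|x_0-x^*\| .
$$

**Proof.** We have $1.09<S_4(\bar\zeta)<1.1$. By Lemma 5.1 we can fix $\beta>0$ and a compact neighbourhood $K$ of the fixed point with $F_\beta(K)\subset\operatorname{int}K$; a small ball in a suitable norm will do. We may arrange that on $K$ the signs of $\zeta$ are $(+,+,+,-)$, that $\zeta_1\ge0.99$, and that $1.05\le S_4(\zeta)\le1.1$.

Use the matrix (4.2), now with
$$
\sigma=\gamma\delta^{3/4},\qquad B=G^{1/2},\qquad d=\frac{4\xi(3+\beta)}{\beta}B^{-1}\mathbf 1,\qquad \delta=4^{-N}\le\gamma^2,
$$
where $N\ge2$ is an integer. First let $c(x)=Ax$. Define $w,z,\ell,\hat z$ as in Section 4.1, and put $\zeta=Bz$, $\hat\zeta=B\hat z$. The system is invariant under permutations of $y$, so it suffices to study one iteration with $\zeta\in K$. Then $V=\{1,2,3\}$ and $BP_Vd=4\xi e_4$.

The gradient is
$$
g=\tfrac12(\gamma\delta w)^3\hat g,\qquad \hat g=(\gamma,\ B^T\zeta_+^3-\gamma^2d),
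$$
and therefore $p^C=-\gamma\delta w(\alpha+O(\gamma^2))\hat g$. The step $p^N$ is the minimum-norm solution of $A_Wp=-\frac12A_Wx$. It is half of the step $p^N$ in Lemma 4.1, which does not depend on $\sigma$.

Consider $p=(1-2\delta h)p^C+2\delta h\,p^N$ with $\frac12\le h\le\frac1{2\delta}$. Interpolating as in Lemma 4.1 gives
$$
\hat\zeta=\Pi^{-1}F_\beta(\zeta)+4\xi(h-1)e_4+O(\gamma^2h),\qquad \ell=h(1+O(\gamma^2)),\qquad \|p\|=\delta wh(1+O(\gamma^2)). \tag{5.1}
$$
With $U=\frac18(\gamma\delta w)^4$ we have
$$
\frac{\theta(x)-\theta(x+p)}U=\frac{1-(1-\delta\ell)^4}{\delta}+S_4(\zeta)-S_4(\hat\zeta),\qquad 0<\frac{m(0)-m(p)}U\le4\ell+S_4(\zeta). \tag{5.2}
$$

For small $w$ we have $\|p^N\|\le\Delta_{\min}/2$. The successive trial steps then have norms $\|p^N\|$, $\|p^N\|/2$, $\|p^N\|/8,\dots$. By (5.1) their values of $h$ are, up to factors $1+O(\gamma^2)$,
$$
4^N/2,\quad 4^{N-1},\quad 4^{N-2},\ \dots,\ 4,\quad 1 .
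$$

Let $\gamma$ be small. If $h\ge3$, then $\hat\zeta_4\ge0.99+1.76(h-1)-O(\gamma^2h)\ge h$. The first quotient in (5.2) is at most $5h+1.1-h^4<0$, and the step is rejected. If $h=1+O(\gamma^2)$, then
$$
\rho\ge3.95/5.1-O(\gamma^2)>3/4,
$$
and the step is accepted. By (5.1) the new $\zeta$ lies in $\Pi^{-1}\operatorname{int}K$, and $w$ is multiplied by a factor in $(1-2\delta,1-\delta/2)$.

These conclusions are open conditions on finitely many trial steps, each depending continuously on the data. The scaling argument of Lemma 4.4 extends them to all $c$ with $c(0)=0$ and $c'(0)$ near $A$, for small $w$. On the invariant set $c_1(x)>0$ and $\frac12<\|x\|/w<2$. Choosing $N$ with $2\delta\le\varepsilon$ completes the proof. $\square$

Theorem 5.1 is consistent with the quadratic convergence theorem of [12], whose error bound fails here. On the linear system, the unrestricted Gauss–Newton step halves every current violation. The trust region reduces this progress to an arbitrarily small fraction.

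## 6. Conclusions and perspectives

Linear independence of the active gradients does not give trust-region methods for (1.2) a fast local phase. For the class in Section 3 the worst-case rate is that of steepest descent, in small fixed dimension, and the examples survive perturbations of the data and of the starting point. Neither the radius reset nor the smooth transformation prevents arbitrarily slow convergence. Proposition 2.1 shows that the globalization is responsible, since the same model for (1.2) is multi-step superlinear under an exact line search.

These are worst-case results. The constants are large and have not been optimized, the sets of starting points are thin, and we make no claim about how often the cycles occur in practice. The proofs do not cover filter or nonmonotone acceptance, adaptive scaling of the trust region, truncated conjugate gradient steps, or models that retain satisfied inequalities, such as the multimodel method of [7]. In particular, the local rate of the filter method [9] is not settled here.
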